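# The Effective Number of Convex Pieces: Oracle Complexity of Global Minimization for Every Nonconvex Nonsmooth Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many gradients of a convex loss $g$ are needed to minimize $g+h$ *globally*, when the regularizer $h$ is known but nonconvex? We answer this question for every lower semicontinuous $h$ with bounded domain. The answer is the *Jensen number* $J$ of $h$, an effective count of its convex pieces. Every randomized method needs $J/2$ queries. A deterministic method needs only $O(J\log J)$ times the worst-case number for a Lipschitz convex problem, in any dimension. We deduce a necessary and sufficient condition for dimension-free global minimization, and we determine the complexity of rank constraints, rank penalties and capped nuclear norms up to a constant factor in the exponent. For smooth losses and separable piecewise convex penalties with a single well, an explicit algorithm reaches the global minimum at Nesterov's rate $O(1/k^2)$ with a dimension-free constant. Among unimodal piecewise $C^2$ penalties, only the piecewise convex ones admit this rate.

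## 1 INTRODUCTION

Sparse regression, low-rank estimation and mixed-integer programming lead to problems of the form
$$\min_{x\in\mathbb R^d}F(x)=g(x)+h(x),\tag{1}$$
where $g$ is convex and $h$ is a known nonconvex function. Yang & Li (2023) study separable, piecewise convex $h$. Their method eventually stays on one convex piece and converges there at rate $O(1/k^2)$. This guarantee is local: it begins after an unquantified number of iterations, and it compares with a limit point of the iterates.

One could reach the global minimum by solving a convex problem on every piece. However, a separable regularizer has exponentially many pieces, and a rank penalty has infinitely many. We show that the following count is the relevant one.

**Definition 1.1 (Jensen number).** Fix $G>0$ and let $h^G(x)=\min_y\{h(y)+G\|x-y\|\}$. For $\varepsilon\ge0$, $J_\varepsilon(h)$ is the least $J\ge1$ with the following property. For every finitely supported probability measure $\mu$ on $\operatorname{dom}h$, there is a probability measure $\nu\le J\mu$ whose mean $\bar\nu$ satisfies
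$$h^G(\bar\nu)\le \mathbb E_\nu h+\varepsilon.\tag{2}$$
If there is no such $J$, then $J_\varepsilon(h)=\infty$.

In words, every distribution has a part of mass $1/J$ on which Jensen's inequality approximately holds. If $h$ is the minimum of $M$ convex functions, conditioning on the heaviest piece gives $J_0(h)\le M$. The Jensen number can be much smaller than $M$, and it is defined even when $h$ has no convex pieces.

**Example 1.2.**

1. *Entrywise penalties* are $h(x)=\sum_i f(x_i)$. Up to translation and reflection, the examples of Yang & Li are the indicator penalty $\lambda\mathbb 1_{t>0}$, the $\ell^0$ penalty $\lambda \mathbb 1_{t\ne0}$, the capped-$\ell^1$ penalty $\min\{\theta|t|,\lambda\}$, and its leaky version $\min\{\theta|t|,\lambda+\beta|t|\}$.
2. *Spectral penalties* are $h(X)=\sum_i f(\sigma_i(X))$. The choice $f(t)=\min\{\theta t,\lambda\}$ gives the capped nuclear norm, and $\theta=\infty$ gives $\lambda\operatorname{rank}X$.
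3. *Constraints* such as $\operatorname{rank}X\le r$ or $x\in\mathbb Z^n\times\mathbb R^{d-n}$ are regularizers with values in $\{0,\infty\}$.

### 1.1 Main Assumption

**Assumption 1 (Main Assumption).**

- (a) $g:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz.
- (b) $h:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is proper and lower semicontinuous, and its domain lies in the ball $\{\|x\|\le R\}$.

When an example is considered under this assumption, it is restricted to that ball. Since $h^G$ is continuous, the least value in Definition 1.1 is attained by compactness. For $\varepsilon>0$ it is finite: partition the ball into sets of diameter at most $\varepsilon/G$ and condition on the heaviest.

An algorithm knows $h$ and may use randomness and unlimited computation. A query at any point of $\mathbb R^d$ returns the value and a subgradient of $g$. Let $\mathcal N_\varepsilon(h)$ be the least $T$ such that some algorithm, for every admissible $g$, has with probability at least $1/2$ a point with $F\le\min F+\varepsilon$ among its first $T$ queries.

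### 1.2 Main Results and Contributions

1. **The complexity of every regularizer.** With $J=J_\varepsilon(h)$, Theorem 4.2 gives, for $0<\eta\le GR$,
$$\mathcal N_\varepsilon(h)\ge \frac J2,\qquad \mathcal N_{\varepsilon+2\eta}(h)=O\Big(J\log(2J)\,\frac{G^2R^2}{\eta^2}\Big).$$
The factor $G^2R^2/\eta^2$ is already necessary for convex minimization over a high-dimensional ball (Nemirovski & Yudin, 1983). Corollary 4.4 identifies exactly which families of regularizers have dimension-free complexity.

2. **Low-rank problems.** For large matrices, the complexity under the constraint $\operatorname{rank}X\le r$ is $\exp\Theta(r^2G^2R^2/\varepsilon^2)$. For the rank penalty it is $\exp\Theta(G^4R^4/(\lambda\varepsilon)^2)$ (Theorem 4.6). The upper bounds hold for all matrix sizes and do not relax the rank.

3. **Nesterov's rate to the global minimum.** For smooth losses and a class containing all four penalties of Example 1.2(1), an explicit method achieves $F(x^{(k)})-\min F=O(1/k^2)$ (Theorem 4.8). The constant and the starting iteration are explicit and dimension-free. The nonvanishing-gradient assumption of Yang & Li is not needed. Theorem 4.9 shows that the exponential part of the constant is sharp and that piecewise convexity is necessary.

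Accelerated proximal methods for nonconvex problems, such as that of Li & Lin (2015), aim at critical points. Exact solvers for sparse problems use branch and bound (Bertsimas et al., 2016; Liu et al., 2023; Liu et al., 2026). Greedy methods have dimension-free guarantees but allow larger sparsity or rank (Shalev-Shwartz et al., 2010, 2011).

The closest results on oracle complexity concern mixed-integer constraints. Basu & Oertel (2017) cut at centerpoints, whose depth is controlled by a Helly number, and Basu et al. (2025) prove nearly matching lower bounds. Those bounds grow with the dimension. In learning theory, approximate fingerprints (Angluin, 1990) and dual Helly numbers (Hanneke et al., 2021) play a role analogous to that of $J$. We know of no published characterization for arbitrary regularizers.

We use several known ideas. The sets $\{\bar\nu:\nu\le J\mu\}$ are the zonoid regions of Koshevoy & Mosler (1997). Reweighting a distribution to reduce its covariance, or to make its mean nearly rank one, appears in Barak et al. (2017) and Eldan (2020). Algorithm 2 is accelerated dual averaging (Nesterov, 2005; Tseng, 2008). Liu et al. (2023) use beam search as a warm start, and Skowron (2017) samples by marginal gain to obtain parameterized approximation schemes.

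### 1.3 Notations

The norm $\|\cdot\|$ is Euclidean, or Frobenius for matrices, and $\|\cdot\|_*$ is the nuclear norm. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $\operatorname{prox}_u(x)=\arg\min_y\{u(y)+\frac12\|y-x\|^2\}$ and $a_+=\max\{a,0\}$. Relative entropy is denoted by $\mathrm{KL}$.

## 2 Roadmap to Global Convergence

The upper bound has two components. First, for any distribution on the remaining candidate solutions, (2) supplies a query whose subgradient removes part of that distribution with a margin. Second, we measure progress by the information that a noisy observation carries about a candidate. Unlike the logarithm of the number of candidates, this quantity is bounded independently of $d$.

The lower bound reverses the first component. A distribution for which (2) always fails defines a convex loss through a minimization over $\nu\le J\mu$. Deleting one of these constraints creates a better solution. A query notices the deletion only if that constraint is active, and the active constraints have total mass at most $1/J$.

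## 3 ALGORITHMS

### 3.1 Cutting at Jensen Points

Rescale $x$ and $F$ so that $G=R=1$, and shift $h$ so that $\min h=-1$. Every global minimizer then has $h\le1$. Write $\hat x=(x,h(x))\in\mathbb R^{d+1}$ and suppose $J=J_\varepsilon(h)<\infty$. For $j\ge0$ set
$$c_j=96J\,8^j,\qquad u_j=4^j\eta/2,\qquad \gamma_j=\frac{u_j^2}{16\log c_j}.$$
Let $P_j^x$ be the Gaussian law with mean $\hat x$ and covariance $\gamma_jI$. For a finitely supported $\mu$, define
$$Q_j^\mu=\sum_x\mu(x)P_j^x,\qquad I_j(\mu)=\sum_x\mu(x)\,\mathrm{KL}(P_j^x\,\|\,Q_j^\mu),\qquad \Phi(\mu)=\sum_{j\ge0}c_jI_j(\mu).$$

**Algorithm 1 (Jensen Cuts).** Choose a finite $\eta$-net $K_1$ of $\{h\le1\}$ for the metric $\|x-x'\|+|h(x)-h(x')|$. For $t=1,2,\dots$, while $K_t\neq\emptyset$:

1. Let $\mu_t$ maximize $\Phi$ over probability measures on $K_t$.
2. Choose $\nu\le J\mu_t$ and $y_t$ with $h(y_t)+\|y_t-\bar\nu\|\le\mathbb E_\nu h+\varepsilon$.
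3. Query $y_t$ and obtain $p_t\in\partial g(y_t)$.
4. Set $K_{t+1}=\{x\in K_t:a_t(\hat x)\le0\}$, where
$$a_t(x,v)=\langle p_t,x-y_t\rangle+v-h(y_t)+\varepsilon+\eta .$$

Return the best queried point.

### 3.2 Accelerated Beam Search

Algorithm 1 economizes on queries, but its internal steps can be expensive. In the following setting, which replaces Assumption 1, we give an explicit method.

**Assumption 2.** The loss $g$ is convex and $L$-smooth, and $h(x)=\sum_if(x_i)$ with $f=\min_{0\le m\le M}f_m$ and $M\ge1$. Each $f_m$ is closed, proper and convex. Moreover, $f_0\ge f_0(0)=0$, and $f_m\ge\lambda>0$ for $m\ge1$.

All penalties in Example 1.2(1) satisfy this with $M=1$. For the first two, $f_0$ is the $\{0,\infty\}$-valued indicator of $(-\infty,0]$ or of $\{0\}$.

For a labeling $\mathbf m\in\{0,\dots,M\}^d$, put $h_{\mathbf m}(x)=\sum_if_{m_i}(x_i)$ and $F_{\mathbf m}=g+h_{\mathbf m}\ge F$.

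**Algorithm 2 (Solve$(\mathbf m,n)$).** Set $x^0=z^0=0$, $b_t=t/(2L)$ and $B_t=\sum_{l\le t}b_l$. For $t=1,\dots,n$, compute
$$y^t=\frac{B_{t-1}x^{t-1}+b_tz^{t-1}}{B_t},\qquad z^t=\operatorname{prox}_{B_th_{\mathbf m}}\Big(-\sum_{l\le t}b_l\nabla g(y^l)\Big),\qquad x^t=\frac{B_{t-1}x^{t-1}+b_tz^t}{B_t}.$$
Query $x^n$, and return it together with $p=\sum_tb_t\nabla g(y^t)/B_n$.

**Algorithm 3 (Beam$(D,W,n)$).** Level $0$ consists of the zero labeling with weight $1$. For levels $0,\dots,D$:

1. Run Solve$(\mathbf m,n)$ for each labeling $\mathbf m$ of the level, obtaining its vector $p$.
2. If $p\ne0$, then for each $i$ with $m_i=0$, form the $M$ children obtained by changing $m_i$. Send each of them the weight $w(\mathbf m)p_i^2/(M\|p\|^2)$.
3. Add up the weights sent to each child. The next level consists of the $W$ heaviest children, or all of them if there are fewer.

The *anytime version* runs in phases $j=1,2,\dots$. For integers $D,b\ge1$ let $c(D,b)=D^3b^22^b$. Phase $j$ runs Beam$(D,2^b,\lfloor2^j/c(D,b)\rfloor)$ for all pairs with $c(D,b)\le2^j$. We write $x^{(k)}$ for the best of its first $k$ queries. This version needs only $L$ and the functions $f_m$.

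## 4 Convergence Analysis

All proofs are in Appendix A. We begin with the general setting of Assumption 1.

**Lemma 4.1 (Decrease of the potential).** In Algorithm 1, $0\le\Phi\le12288\,J\log(768J)/\eta^2$. If $K_{t+1}\ne\emptyset$, then $\Phi(\mu_{t+1})\le\Phi(\mu_t)-1$.

**Theorem 4.2 (Complexity of every regularizer).** Under Assumption 1, let $\varepsilon\ge0$, $\eta>0$ and $J=J_\varepsilon(h)$. Then
$$\mathcal N_\varepsilon(h)\ge\frac J2,\qquad \mathcal N_{\varepsilon+2\eta}(h)\le1+12288\,J\log(768J)\,\frac{G^2R^2}{\eta^2}.$$
The upper bound is achieved deterministically. If the loss is also known to be $L$-smooth, accuracy $\varepsilon$ still requires $\frac12J_{\varepsilon+G^2/(2L)}(h)$ queries.

The next lemma is our main tool for bounding Jensen numbers.

**Lemma 4.3 (Tilting).** Let $U$ be a random vector under a finitely supported $\mu$, with $\|U\|\le\rho$. For every $\gamma>0$ there is a probability measure $\nu\le e^{\rho^2/(2\gamma)}\mu$ with $\operatorname{Cov}_\nu U\preceq\gamma I$.

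Taking the supremum over finitely supported measures on $\operatorname{dom}h$, define
$$\omega_h(\gamma)=\sup\{h^G(\bar\mu)-\mathbb E_\mu h:\operatorname{Cov}\mu\preceq\gamma I\}.$$

**Corollary 4.4 (Dimension-free regularizers).** Let $\mathcal H$ be a family of regularizers, in arbitrary dimensions, satisfying Assumption 1 with common $G$ and $R$. Then
$$\sup_{h\in\mathcal H}\mathcal N_\varepsilon(h)<\infty\ \text{ for all }\varepsilon>0\quad\Longleftrightarrow\quad\lim_{\gamma\to0}\ \sup_{h\in\mathcal H}\omega_h(\gamma)=0 .$$

Small covariance means that each linear functional is concentrated, although the points may be far apart. The criterion is therefore a uniform form of weak lower semicontinuity.

**Remark 4.5.** (1) The criterion holds for entrywise penalties whenever $f\ge0$ is continuous, $f(0)=0$, and $f(t)/t^2\to\infty$ as $t\to0$. This covers SCAD, MCP and $|t|^q$ with $0<q<1$.

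(2) If $h$ is a convex function restricted to $\mathbb Z^n\times\mathbb R^{d-n}$, then $J_0(h)\le2^n$. Thus $O(n2^nG^2R^2/\varepsilon^2)$ queries suffice for every $d$.

**Theorem 4.6 (Low-rank problems).** There is an absolute constant $c>0$ such that the following holds under Assumption 1 for $0<\varepsilon\le cGR$.

1. For the constraint $\operatorname{rank}X\le r$ with $r\ge1$,
$$\log\mathcal N_\varepsilon=\Theta\big(r^2G^2R^2/\varepsilon^2\big).$$
2. For $h(X)=\sum_i\min\{\theta\sigma_i(X),\lambda\}$ with $\varepsilon<\lambda\le GR/12$ and $3\lambda G/R\le\theta^2\le\infty$,
$$\log\mathcal N_\varepsilon=\Theta\big(G^4R^4/(\lambda\varepsilon)^2\big).$$

The implied constants are absolute. The upper bounds hold for all matrix sizes, and the lower bounds hold once both sides of the matrix are large enough.

The same penalties converge much faster when applied to entries. Under Assumption 2, let $x^*$ minimize $F$ over $\mathbb R^d$, or over some ball centered at $0$. Let $S=\{i:f(x_i^*)<f_0(x_i^*)\}$ and $s=|S|$, and put
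$$\Gamma^2=\|\nabla g(x^*)\|^2+L\lambda s,\qquad \tau=\frac{\Gamma\|x^*\|}{\lambda},\qquad N=\frac1{s!}\prod_{i\in S}\frac{M\Gamma^2(x_i^*)^2}{\lambda^2}.$$
Fix a labeling $\mathbf m^*$ with support $S$ and $h_{\mathbf m^*}(x^*)=h(x^*)$. For $T\subseteq S$, let $\mathbf m^T$ be $\mathbf m^*$ with its labels on $T$ reset to $0$.

**Lemma 4.7 (The gradient detects missing labels).** Suppose Solve$(\mathbf m^T,n)$ returns $(x,p)$ with $F(x)>F(x^*)+2L\|x^*\|^2/n^2$. Then $T\neq\emptyset$, $p\ne0$, and
$$\sum_{i\in T}\frac{p_i^2}{\|p\|^2}\cdot\frac{\Gamma^2(x_i^*)^2}{\lambda^2}\ge|T|.$$

**Theorem 4.8 (Nesterov's rate to the global minimum).** Under Assumption 2, we have $s\le\tau$ and $1\le N\le e^{2\sqrt M\tau}$. If $D\ge s$ and $W\ge sN$, then Beam$(D,W,n)$ queries a point with $F\le F(x^*)+2L\|x^*\|^2/n^2$. The anytime version satisfies
$$F(x^{(k)})-F(x^*)\le\frac{k_0^2\,L\|x^*\|^2}{k^2}\qquad\text{for all }k\ge k_0,$$
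where $k_0=O\big((s+1)^4N\log^2(2+sN)\big)$.

If $g\ge0$, then $\Gamma^2\le2LF(x^*)\le2Lg(0)$. For the capped-$\ell^1$ logistic regression of Yang & Li, this gives $\tau\le\sqrt{2L\log2}\,\|x^*\|/\lambda$.

Let $\mathcal C(L,G,R)$ be the class of convex $L$-smooth losses, in all dimensions, for which $F$ has a global minimizer with $\|x^*\|\le R$ and $\|\nabla g(x^*)\|\le G$.

**Theorem 4.9 (Limits of acceleration).** The lower bounds below apply to randomized algorithms.

1. For each $\delta\in(0,1)$ there is $\kappa>0$ with the following property. Let $f$ be the indicator penalty, the $\ell^0$ penalty, or the capped-$\ell^1$ penalty with $\theta\rho\ge2\lambda$, and let $L\rho^2\ge\kappa\lambda$. Consider the losses in $\mathcal C(L,G,\rho\sqrt s)$ whose minimizer has $s$ entries equal to $\rho$ and all others zero. On these, accuracy $\lambda/\kappa$ requires at least
$$\frac1{2\,s!}\Big(\frac{G\rho}{(1+\delta)\lambda}\Big)^{2s}\quad\text{queries.}$$
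2. Let $f:\mathbb R\to[0,\infty)$ be lower semicontinuous with $f(0)=0$, nonincreasing on $(-\infty,0]$, nondecreasing on $[0,\infty)$, and $C^2$ outside a finite set. If $f$ is piecewise convex, then $O(\varepsilon^{-1/2})$ queries suffice on every class $\mathcal C(L,G,R)$. Otherwise, for every $q$, some such class requires $\Omega(\varepsilon^{-q})$ queries.

When $G^2\gg L\lambda s$, the first bound matches $N$, including the constant in the base. The second bound excludes SCAD and MCP.

## 5 CONCLUSION

The Jensen number determines the oracle complexity of global minimization for every regularizer, up to the cost of a convex problem and a logarithm. The general upper bound concerns queries only, and the parameters $G,R,\tau$ can themselves grow with the dimension in a given statistical model. We proved Nesterov's rate under Assumption 2. Whether smoothness allows $G^2R^2/\eta^2$ in Theorem 4.2 to be replaced by $\sqrt{LR^2/\eta}$ for every regularizer remains open.

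## A Proofs

### A.1 Proof of Lemma 4.1

For any positive density $Q$ for which the terms are finite, expanding the logarithm gives the standard identity
$$\sum_x\mu(x)\,\mathrm{KL}(P_j^x\,\|\,Q)=I_j(\mu)+\mathrm{KL}(Q_j^\mu\,\|\,Q).\tag{3}$$
Take $Q$ to be the centered Gaussian with covariance $\gamma_jI$. Since $\|\hat x\|^2\le2$ on $K_1$, we get $0\le I_j\le1/\gamma_j$. Hence
$$\Phi\le\sum_j\frac{c_j}{\gamma_j}=\frac{6144J}{\eta^2}\sum_j2^{-j}\log(96J\,8^j)=\frac{12288\,J\log(768J)}{\eta^2}.$$
The series converges uniformly, so $\Phi$ is continuous and each $\mu_t$ exists.

Write $\mu=\mu_t$, $\mu'=\mu_{t+1}$, $\pi=(\mu+\mu')/2$ and $a=a_t$. Applying (3) to $\mu$ and to $\mu'$ with $Q=Q_j^\pi$ gives
$$2I_j(\pi)\ge I_j(\mu)+I_j(\mu')+\mathrm{KL}(Q_j^{\mu'}\,\|\,Q_j^\pi).$$
The measure $\pi$ is supported on $K_t$, so $\Phi(\pi)\le\Phi(\mu)$. Therefore
$$\Phi(\mu)-\Phi(\mu')\ge\sum_jc_j\,\mathrm{KL}(Q_j^{\mu'}\,\|\,Q_j^\pi).\tag{4}$$

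Step 2 of the algorithm and $\|p_t\|\le1$ imply $\mathbb E_\nu a(\hat x)\ge\eta$. Since $\nu\le J\mu$ and $u_{j+1}-u_j=3u_j$,
$$\frac\eta2\le J\,\mathbb E_\mu\big(a(\hat x)-u_0\big)_+\le J\sum_j3u_j\,\mu\{a(\hat x)\ge u_j\}.$$
On the other hand, $J\sum_j3u_j\cdot16/c_j=\eta/2$. So some $j$ satisfies $\mu\{a(\hat x)\ge u_j\}\ge16/c_j$.

For this $j$, consider the half-space $A=\{a\ge u_j/2\}\subset\mathbb R^{d+1}$. Under $P_j^x$, the function $a$ is Gaussian with mean $a(\hat x)$ and variance at most $2\gamma_j$. On $K_{t+1}$ the mean is nonpositive. It follows that
$$Q_j^{\mu'}(A)\le e^{-u_j^2/(16\gamma_j)}=\frac1{c_j},\qquad Q_j^\pi(A)\ge\frac12\cdot\frac{16}{c_j}\cdot\frac12=\frac4{c_j}.$$
Finally,
$$\mathrm{KL}(P\,\|\,Q)\ge\int(\sqrt{dP}-\sqrt{dQ})^2\ge\big(\sqrt{Q(A)}-\sqrt{P(A)}\big)^2.$$
Thus the $j$-th term of (4) is at least $1$. ∎

### A.2 Proof of Theorem 4.2

**Step 1: upper bound.** By Lemma 4.1, Algorithm 1 stops within the stated number of queries. The net contains a point $x$ with $F(x)\le\min F+\eta$. This point is removed at some step $t$, where $a_t(\hat x)>0$. By convexity,
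$$F(x)\ge g(y_t)+\langle p_t,x-y_t\rangle+h(x)>F(y_t)-\varepsilon-\eta .$$
Thus $F(y_t)<\min F+\varepsilon+2\eta$.

**Step 2: hard losses.** We may assume $J_\varepsilon(h)>1$. Let $1\le J'<J_\varepsilon(h)$. There is a measure $\mu$ with support $\{x_1,\dots,x_n\}$ such that (2) fails throughout the compact set $\Delta_0$ of probability vectors $\nu\le J'\mu$. Hence, for large enough $L$,
$$h^G(\bar\nu)>\mathbb E_\nu h+\varepsilon+\frac{G^2}{2L}\qquad\text{for all }\nu\in\Delta_0.\tag{5}$$
If $L$ is prescribed and $J'<J_{\varepsilon+G^2/(2L)}(h)$, a measure satisfying (5) exists by definition.

Let $\phi(u)=\min_v\{G\|v\|+\frac L2\|u-v\|^2\}$. This function is convex, $G$-Lipschitz and $L$-smooth, with $\phi(0)=0$ and $\phi(u)\ge G\|u\|-G^2/(2L)$. For $1\le j\le n$, obtain $\Delta_j$ from $\Delta_0$ by deleting the constraint $\nu_j\le J'\mu_j$. Define
$$g_j(x)=\min_{\nu\in\Delta_j}\{\phi(x-\bar\nu)-\mathbb E_\nu h\},\qquad 0\le j\le n.$$
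The expression in braces is jointly convex in $(x,\nu)$, so $g_j$ is convex. As a minimum of $G$-Lipschitz functions, it is $G$-Lipschitz. Also $g_j-\frac L2\|\cdot\|^2$ is a minimum of concave functions, so the convex function $g_j$ is $L$-smooth.

By (5), $g_0+h>\varepsilon$ everywhere. For $j\ge1$, the point mass at $x_j$ lies in $\Delta_j$, so $\min(g_j+h)\le0$.

**Step 3: indistinguishability.** For each $x$, fix a minimizer $\nu(x)$ in the definition of $g_0(x)$, say the one of least norm. Let $A(x)=\{j:\nu_j(x)=J'\mu_j\}$. Then $\mu(A(x))\le1/J'$.

Suppose $j\notin A(x)$. Deleting an inactive constraint from a convex program preserves optimality, so $g_j(x)=g_0(x)$. Since $g_j\le g_0$ and both are differentiable, their gradients also agree at $x$. Moreover, $x$ is not $\varepsilon$-optimal for $g_j+h$.

Draw $j$ from $\mu$, fix the algorithm's random choices, and consider its first $T$ queries on $g_0$. Unless $j\in A(x)$ for one of these queries $x$, the run on $g_j$ is identical and fails. The average success probability is therefore at most $T/J'$, which forces $T\ge J'/2$. Let $J'$ increase to the relevant Jensen number. ∎

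### A.3 Proofs of Lemma 4.3, Corollary 4.4 and Remark 4.5

**Proof of Lemma 4.3.** Let $\Lambda(\xi)=\log\mathbb E_\mu e^{\langle\xi,U\rangle}$. Since $\Lambda$ grows at most linearly, $\Lambda(\xi)-\frac\gamma2\|\xi\|^2$ has a maximizer $\xi$. Put $\nu=e^{\langle\xi,U\rangle-\Lambda(\xi)}\mu$. Second-order optimality gives $\operatorname{Cov}_\nu U=\nabla^2\Lambda(\xi)\preceq\gamma I$. Comparison with $0$ gives $\Lambda(\xi)\ge\frac\gamma2\|\xi\|^2$. So the density is at most $e^{\rho\|\xi\|-\gamma\|\xi\|^2/2}\le e^{\rho^2/(2\gamma)}$. ∎

**Proof of Corollary 4.4.** If $\omega_h(\gamma)\le\varepsilon$, Lemma 4.3 gives $J_\varepsilon(h)\le e^{R^2/(2\gamma)}$. By Theorem 4.2, the criterion is sufficient.

For necessity, by Theorem 4.2 it is enough to prove
$$\omega_h(\gamma)\le2\varepsilon+G\sqrt{C\gamma},\qquad C=J_\varepsilon(h)\,(1+2GR/\varepsilon).$$
Let $\operatorname{Cov}\mu\preceq\gamma I$ and $a=\mathbb E_\mu h$. If $a\ge\min h+2GR$, then $h^G(\bar\mu)\le a$. Otherwise Markov's inequality gives $\mu\{h\le a+\varepsilon\}\ge\varepsilon/(2GR+\varepsilon)$. Conditioning on this event and applying Definition 1.1 yields $\nu\le C\mu$ with $h^G(\bar\nu)\le a+2\varepsilon$. For every unit vector $v$,
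$$\langle v,\bar\nu-\bar\mu\rangle^2\le\mathbb E_\nu\langle v,x-\bar\mu\rangle^2\le C\gamma .$$
The bound follows because $h^G$ is $G$-Lipschitz. ∎

**Proof of Remark 4.5(1).** Let $\operatorname{Cov}\mu\preceq\gamma I$. Since $h^G(\bar\mu)\le GR$, we may assume $\mathbb E_\mu h\le GR$. Given $\zeta>0$, choose $\delta>0$ such that $t^2\le\zeta^2f(t)/(GR)$ for $|t|\le\delta$.

Entries of size at most $\delta$ contribute to $\bar\mu$ a vector of norm at most $\zeta$. The other entries contribute a vector of $\ell^1$ norm at most $R^2/\delta$. The latter vector is within $\zeta$ of its restriction to its $n=\lceil R^4/(\delta\zeta)^2\rceil$ largest entries. Let $y$ be the restriction of $\bar\mu$ to those coordinates, so that $\|y-\bar\mu\|\le2\zeta$ and $\|y\|\le R$.

Each coordinate has variance at most $\gamma$, and $f$ is uniformly continuous on $[-R,R]$. Hence $h(y)\le\mathbb E_\mu h+o(1)$ as $\gamma\to0$, uniformly in $d$ and $\mu$. Since $\zeta$ is arbitrary, the criterion holds. ∎

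**Proof of Remark 4.5(2).** Doignon (1973) proved that finitely many convex sets in $\mathbb R^n$ share an integer point if every $2^n$ of them do. Project $\mu$ to $\mathbb Z^n$, and apply this theorem to the convex hulls of all subsets of the support with mass greater than $1-2^{-n}$. We obtain $z\in\mathbb Z^n$ such that every closed half-space containing $z$ has mass at least $2^{-n}$.

Conditioning on these half-spaces shows that $z$ cannot be strictly separated from the projection of the compact convex set $\{\bar\nu:\nu\le2^n\mu\}$. So some such $\bar\nu$ projects to $z$, and Jensen's inequality gives $h(\bar\nu)\le\mathbb E_\nu h$. ∎

### A.4 Proof of Theorem 4.6

We bound the Jensen numbers. The theorem then follows from Theorem 4.2, whose upper bound we apply with parameters $\varepsilon/2$ and $\eta=\varepsilon/4$.

**Step 1: upper bound for the constraint.** Write each $X$ in the support of $\mu$ as $UV^\top$, where $U$ has $r$ columns, $\|U\|^2\le r$ and $\|V\|\le R$. The singular value decomposition provides such factors. Apply Lemma 4.3 to $U$ with $\gamma=\varepsilon^2/(rG^2R^2)$. This gives
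$$\nu\le\exp\big(r^2G^2R^2/(2\varepsilon^2)\big)\,\mu .$$

Let bars denote means under $\nu$, and let $U_a,V_a$ be the columns. For any scalar random variable $t$, Cauchy–Schwarz gives $\|\mathbb E_\nu(U_a-\bar U_a)t\|^2\le\gamma\,\mathbb E_\nu t^2$. Applying this to the entries of $V_a$ yields
$$\|\bar X-\bar U\bar V^\top\|\le\sum_{a=1}^r\big\|\mathbb E_\nu(U_a-\bar U_a)V_a^\top\big\|\le\sum_{a=1}^r\sqrt{\gamma\,\mathbb E_\nu\|V_a\|^2}\le R\sqrt{\gamma r}=\frac\varepsilon G .$$
Projecting $\bar U\bar V^\top$ onto the ball only rescales it and does not increase its distance to $\bar X$. This proves (2).

**Step 2: upper bound for the penalty.** Let $f(t)=\min\{\theta t,\lambda\}$, and let $r(X)$ count the singular values with $f(\sigma_i)=\lambda$. Group the matrices by $r(X)$, placing all those with $r(X)>GR/\lambda$ in a single group. Condition on the heaviest group, at the cost of a factor $2+GR/\lambda$. For the last group, $h^G(\bar X)\le GR\le\mathbb Eh$ already holds.

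In any other group, write $X=UV^\top+E$ with $r\le GR/\lambda$ columns and $h(X)=\lambda r+\theta\|E\|_*$. The term $E$ is absent when $\theta=\infty$. Tilt as in Step 1, omitting the tilt if $r=0$, and set $Y=\bar U\bar V^\top+\bar E$. Then $\|Y-\bar X\|\le\varepsilon/G$. Weyl's inequality $\sigma_{r+i}(Y)\le\sigma_i(\bar E)$ gives
$$\sum_if(\sigma_i(Y))\le\lambda r+\theta\|\bar E\|_*\le\mathbb E_\nu h .$$
Projection onto the ball preserves both bounds. Thus $J_\varepsilon\le(2+GR/\lambda)\exp\big(G^4R^4/(2\lambda^2\varepsilon^2)\big)$.

**Step 3: a hard distribution.** For the penalty, take $r=\lfloor GR/(12\lambda)\rfloor\ge1$. In both cases, let $n$ be the largest integer less than $rG^2R^2/(36\varepsilon^2)$. For $c\le1/25$ we have $n\ge16r$.

Let $U$ be uniform on $\{\pm n^{-1/2}\}^{n\times r}$. Since $\mathbb E\|U^\top U\|^2=r+r(r-1)/n\le2r$, the event $\|U^\top U\|\le2\sqrt r$ has probability at least $1/2$. Let $\mu$ be the law, conditioned on this event, of
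$$X=\rho\begin{pmatrix}I_r&U^\top\\U&UU^\top\end{pmatrix},\qquad\rho=\frac R{3\sqrt r}.$$
These matrices have rank $r$ and norm $\rho\|I_r+U^\top U\|\le R$. For larger matrix sizes, pad them with zeros.

Let $\nu\le\frac12e^{nr/16}\mu$, and let $\Pi$ be any orthogonal projection of rank $r$ in $\mathbb R^n$. For a uniform sign vector $\xi$ and an independent standard Gaussian vector $\zeta$,
$$\mathbb Ee^{\|\Pi\xi\|^2/4}=\mathbb Ee^{\langle\xi,\Pi\zeta\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi\zeta\|^2/4}=2^{r/2}.$$
Under $\nu$, the matrix $U$ has density at most $e^{nr/16}$ with respect to the uniform law. Jensen's inequality therefore gives
$$\frac n4\,\mathbb E_\nu\|\Pi U\|^2\le\frac{nr}{16}+\frac{r^2}2,\qquad\text{so}\qquad\mathbb E_\nu\|\Pi U\|^2\le\frac r2 .$$
The matrix $\mathbb E_\nu UU^\top$ has trace $r$, so its eigenvalues after the $r$ largest sum to at least $r/2$. By interlacing with the two diagonal blocks, the eigenvalues $\sigma_1\ge\dots\ge\sigma_{n+r}\ge0$ of $\bar X$ satisfy
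$$\sigma_r\ge\rho,\qquad\sum_{i>r}\sigma_i\ge\rho r/2.\tag{6}$$

**Step 4: failure of (2).** Let $Y\in\operatorname{dom}h$ have singular values $y_i$. Mirsky's inequality states that $\|Y-\bar X\|^2\ge\sum_i(y_i-\sigma_i)^2$. By the choice of $n$, we have $G\rho r/(2\sqrt n)>\varepsilon$.

For the constraint, $y_i=0$ for $i>r$. So (6) gives $G\|Y-\bar X\|>\varepsilon$, while $\mathbb E_\nu h=0$.

For the penalty, $\mathbb E_\nu h\le\lambda r$, and the hypothesis on $\theta$ gives $\theta\rho/2\ge\lambda$. We bound $h(Y)+G\|Y-\bar X\|$ from below in three cases.

- If exactly $j\ge1$ of $y_1,\dots,y_r$ are below $\rho/2$, it is at least $\lambda(r-j)+G\rho\sqrt j/2$. This is at least $\lambda(r+j)$, because $G\rho\sqrt j/2\ge GRj/(6r)\ge2\lambda j$.
- If there is no such value and $f(y_{r+1})=\lambda$, it is at least $\lambda(r+1)$.
- In the remaining case, $f(y_i)=\theta y_i$ for all $i>r$, which means $y_i=0$ when $\theta=\infty$. By (6), the quantity is at least
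$$\lambda r+\sum_{i=r+1}^{r+n}\Big(\theta y_i+\frac G{\sqrt n}|y_i-\sigma_i|\Big)\ge\lambda r+\min\Big\{\theta,\frac G{\sqrt n}\Big\}\frac{\rho r}2 .$$

Each bound exceeds $\lambda r+\varepsilon$. Hence $J_\varepsilon>\frac12e^{nr/16}$ in both settings, and $nr=\Omega(r^2G^2R^2/\varepsilon^2)$. ∎

### A.5 Proof of Lemma 4.7

Write $\mathbf m=\mathbf m^T$. Let $\ell_t$ be the tangent plane of $g$ at $y^t$, and let
$$\psi_t=\tfrac12\|\cdot\|^2+\sum_{l\le t}b_l(\ell_l+h_{\mathbf m}).$$
This function is $1$-strongly convex and is minimized at $z^t$. We claim $\psi_t(z^t)\ge B_tF_{\mathbf m}(x^t)$, where both sides are $0$ for $t=0$. By induction, convexity, and $B_t\ge Lb_t^2$,
$$\begin{aligned}\psi_t(z^t)&\ge B_{t-1}F_{\mathbf m}(x^{t-1})+\tfrac12\|z^t-z^{t-1}\|^2+b_t(\ell_t+h_{\mathbf m})(z^t)\\&\ge B_t(\ell_t+h_{\mathbf m})(x^t)+\frac{B_t^2}{2b_t^2}\|x^t-y^t\|^2\ \ge\ B_tF_{\mathbf m}(x^t).\end{aligned}$$
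The affine function $\ell=\sum_tb_t\ell_t/B_n$ has slope $p$, and $B_n\ge n^2/(4L)$. Hence, for every $u$,
$$F(x)\le\ell(u)+h_{\mathbf m}(u)+2L\|u\|^2/n^2.\tag{7}$$

Convexity and smoothness give $g(x^*)\ge\ell_t(x^*)+\|\nabla g(y^t)-\nabla g(x^*)\|^2/(2L)$. Averaging yields
$$g(x^*)\ge\ell(x^*)+\frac{\delta^2}{2L},\qquad\delta=\|p-\nabla g(x^*)\|.$$

Let $j=|T|$, and let $u$ be $x^*$ with its entries on $T$ set to zero. Then $h_{\mathbf m}(u)\le h(x^*)-\lambda j$ and $\|u\|\le\|x^*\|$. Substituting into (7) and using the hypothesis gives
$$\sum_{i\in T}|p_ix_i^*|>\lambda j+\frac{\delta^2}{2L}.$$
In particular, $j\ge1$ and $p\ne0$. By Cauchy–Schwarz,
$$\|p\|\le\|\nabla g(x^*)\|+\delta\le\sqrt{\|\nabla g(x^*)\|^2+L\lambda j}\ \sqrt{1+\frac{\delta^2}{L\lambda j}}\le\frac\Gamma{\lambda j}\Big(\lambda j+\frac{\delta^2}{2L}\Big).$$
Thus $\sum_{i\in T}|p_ix_i^*|\ge\lambda j\|p\|/\Gamma$. One more application of Cauchy–Schwarz completes the proof. ∎

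### A.6 Proof of Theorem 4.8

**Step 1: bounds on the parameters.** These are trivial if $s=0$, so let $s\ge1$. For $i\in S$ we have $x_i^*\ne0$. Put $v_i=\lambda^2/(\Gamma x_i^*)^2$ and $q_i=|\nabla_ig(x^*)|$. Setting $x_i^*$ to zero cannot decrease $F$, so
$$\lambda\le q_i|x_i^*|+\frac L2(x_i^*)^2\le\frac\lambda2+\frac{(q_i^2+L\lambda)(x_i^*)^2}{2\lambda}.$$
Hence $v_i\le(q_i^2+L\lambda)/\Gamma^2$, and so $\sum_{i\in S}v_i\le1$.

For $T\subseteq S$ define $V(T)=|T|!\prod_{i\in T}(v_i/M)$. Then $V(S)=1/N$, and for each $j$,
$$\sum_{|T|=j}V(T)\le\Big(\sum_iv_i\Big)^j\le1.\tag{8}$$
This gives $N\ge1$. Next, $s^2\le(\sum_iv_i)(\sum_i1/v_i)\le\tau^2$. The arithmetic–geometric mean inequality gives
$$N\le\frac{(M\tau^2/s)^s}{s!}\le\frac{(M\tau^2)^s}{(s!)^2}\le e^{2\sqrt M\tau}.$$

**Step 2: the beam succeeds.** Suppose no call returns a point of the claimed accuracy. Let $w_t$ be the retained weights at level $t$, extended by zero. For $0\le t\le s$, define
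$$\Psi_t=\sum_{|T|=s-t}w_t(\mathbf m^T)\,V(T).$$
Then $\Psi_0=1/N$. For every $\mathbf m^T$ in the beam, Lemma 4.7 gives
$$\sum_{i\in T}\frac{p_i^2}{M\|p\|^2}\,V(T\setminus\{i\})=\frac{V(T)}{|T|}\sum_{i\in T}\frac{p_i^2}{\|p\|^2v_i}\ge V(T).$$
So passing weights to the children does not decrease $\Psi$.

The total weight of a level is at most $1$, so each discarded child has weight at most $1/(W+1)$. By (8), discarding reduces $\Psi$ by at most $1/(W+1)$. Consequently,
$$\Psi_s\ge\frac1N-\frac s{W+1}>0.$$
Thus $\mathbf m^\emptyset=\mathbf m^*$ is solved at level $s$. Lemma 4.7 says that this call cannot fail, a contradiction.

**Step 3: the anytime bound.** Beam$(D,W,n)$ makes at most $(1+DW)(n+1)\le4DWn$ queries. Phase $j$ therefore makes at most $4\cdot2^j\sum_{D,b}(Db)^{-2}\le11\cdot2^j$ queries. So after $k\ge44$ queries, a phase with $2^j>k/44$ is complete.

Take $D=s+1$, $b=\lceil\log_2(2+sN)\rceil$ and $k_0=125\,c(D,b)$. For $k\ge k_0$, that phase ran Beam$(D,2^b,n)$ with $n\ge k/(88\,c(D,b))$. Step 2 and $2\cdot88^2\le125^2$ give the result. ∎

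### A.7 Proof of Theorem 4.9

We use the classical device of hiding a small bump.

**Lemma A.1.** Let $g_0$ be $\alpha$-strongly convex and $L/2$-smooth. Let $Z$ be a finite set of global minimizers of $g_0+h$ at mutual distance at least $2r$. Then there are convex $L$-smooth losses $g_z$, $z\in Z$, such that $z$ is the unique minimizer of $g_z+h$ and $\nabla g_z(z)=\nabla g_0(z)$. On this family, any accuracy $\varepsilon<\alpha r^2/4$ requires $|Z|/2$ queries.

*Proof.* Define
$$\chi(x)=\begin{cases}\frac\alpha4r^2-\frac\alpha2\|x\|^2,&\|x\|\le r/2,\\[2pt] \frac\alpha2(r-\|x\|)_+^2,&\|x\|>r/2.\end{cases}$$
This function is $\alpha$-smooth and has its unique maximum at $0$. Since $\alpha\le L/2$, the losses $g_z=g_0-\chi(\cdot-z)$ have the stated properties.

Outside the open ball of radius $r$ around $z$, the oracle answers as for $g_0$ and no point is $\varepsilon$-optimal. These balls are disjoint. For uniformly random $z$, $T$ queries therefore succeed with probability at most $T/|Z|$. ∎

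**Proof of part 1.** Let $\varphi_1(t)$ be the multiple of $\sqrt{(t-1)^2+\xi^2}-\xi+\xi(t-1)^2$ with $\varphi_1(0)=1$. Choose $\xi>0$ small enough that $|\varphi_1'(0)|\le1+\delta$. This function is smooth and strongly convex, with constants depending only on $\delta$. Put $\varphi(t)=\lambda\varphi_1(t/\rho)$.

We claim $\varphi+f\ge\lambda$, with equality at $0$ and $\rho$. For $t\le0$, we have $\varphi(t)\ge\lambda$. For $t>0$, either $f(t)=\lambda$, or $f(t)=\theta t\ge2\lambda t/\rho$ while $\varphi(t)\ge\lambda-2\lambda t/\rho$.

Let $n=\big\lfloor\big(G\rho/((1+\delta)\lambda)\big)^2\big\rfloor$ and $g_0(x)=\sum_{i=1}^{n+s}\varphi(x_i)$. Let $Z$ consist of the vectors with $s$ entries equal to $\rho$ and the others zero. They are global minimizers, their gradients have norm at most $G$, and
$$|Z|=\binom{n+s}s\ge\frac{(n+1)^s}{s!}.$$
Apply Lemma A.1 with $r=\rho/2$. Its smoothness and accuracy conditions hold once $\kappa$ is large enough in terms of $\delta$.

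**Proof of part 2.** Suppose first that $f$ is piecewise convex. Its zero set is a closed interval. At each finite endpoint where the outer limit of $f$ is zero, extend this interval slightly into the adjacent convex piece. On the resulting closed interval $I_0$, the function $f$ is convex and continuous. By monotonicity, $f\ge\lambda>0$ outside $I_0$ for some $\lambda$.

The complement of $I_0$ is a finite union of points and intervals on which $f$ is convex. Take $f_0,f_1,\dots$ to be the lower semicontinuous hulls of the restrictions of $f$ to $I_0$ and to these sets, together with a redundant piece if the complement is empty. Since $f$ is lower semicontinuous, their minimum is $f$, so Assumption 2 holds. On $\mathcal C(L,G,R)$,
$$\lambda s\le g(0)-g(x^*)\le GR+LR^2/2.$$
So $\tau$ is bounded on the class, and Theorem 4.8 applies.

Otherwise, there are a nondegenerate compact interval $I$ and $\alpha>0$ such that $f$ is $C^2$ near $I$ and $f''\le-\alpha$ on $I$. Set $\varphi=-f$ on $I$, and extend it to a $C^1$ function with constant second derivative $\Lambda$ outside $I$. For large $\Lambda$, we have $\varphi+f\ge0$ everywhere. Indeed, within a fixed small distance of $I$ this follows from $(\varphi+f)''\ge0$, and beyond that distance $\varphi$ itself is nonnegative.

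The loss $g_0(x)=\sum_{i=1}^d\varphi(x_i)$ is then $\alpha$-strongly convex and $\Lambda$-smooth, and every point of $I^d$ minimizes $g_0+h$. Apply Lemma A.1 with $L=2\Lambda$ and $r=3\sqrt{\varepsilon/\alpha}$ to a grid of spacing $2r$ in $I^d$. This gives a lower bound of $\Omega(\varepsilon^{-d/2})$ on a class whose parameters $L,G,R$ do not depend on $\varepsilon$. Take $d\ge2q$. ∎
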